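# Randomized Distributed Iterative Learning Control with Bounded Mean-Square Transients and Optimal Scaling in Graph Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many trials a large team needs to learn a trajectory when each agent measures only a weighted average of its displacements from its neighbors. The agents may be nonlinear and heterogeneous. We assume that each of them, learning alone, would contract its error by a factor $\delta<1$. We give a randomized iterative learning control (ILC) law that depends only on $\delta$ and uses no communication, only private coin flips and a common random schedule. On every fixed directed graph of depth $\tau$, the largest expected hitting time of the leader, it reduces each agent's root-mean-square error to $\varepsilon$ times the initial team error in $O(\tau\log(1/\varepsilon))$ trials. Its mean-square transients are bounded independently of the graph, and it amplifies measurement noise by $O(\tau)$. Both orders are optimal in the worst case, even with an exact model. Dropping the common schedule costs a logarithmic factor. In contrast, for long trials and causal time-varying model errors, identical deterministic linear laws that train a platoon of $N$ agents in $O(N)$ trials must amplify noise exponentially in $N$. For laws built from time-invariant filters, time-invariant model errors already force this. For linear time-invariant single-output agents and a known depth bound, we also obtain the optimal number of trials deterministically, by time reversal.

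## I. INTRODUCTION

Iterative learning control (ILC) improves the execution of a repeated task by correcting the feedforward input between trials [1], [2]. In its distributed form, a team learns to move in formation although only a few members see the reference. Distributed laws are meant for large teams, so it matters how learning time and intermediate errors grow with the team.

Distributed ILC was introduced for spanning trees in [3], and extended to general directed graphs in [4] and to higher relative degree in [5]. Hock and Schoellig [6], [7] reduced stability for any causal learning function to a scalar condition and demonstrated the method on quadrotors. Their condition is the same for a chain of two vehicles and a chain of a thousand. Yet already with two, the follower learned more slowly and its formation error initially rose [6]. Later work treats nonlinear agents on directed networks [8] and obtains monotonic convergence through distributed optimization between trials [9]. The latter requires the agents to exchange messages.

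The difficulty can be seen at a single frequency, at which the product of plant and learning function has a complex gain $g$. Along a chain, a spatial wave is multiplied in each trial by $1-g+gz$ with $|z|=1$. The largest modulus, $|1-g|+|g|$, exceeds one unless $g\in[0,1]$. Any phase error is therefore amplified. This resembles string instability [10], [11] and the scale fragility of consensus [12], but it occurs along the trial axis.

In this paper, we show that model errors need cost only a constant factor. If each agent's own learning iteration is a contraction, a randomized law attains, in mean square, the same worst-case order of trials and of noise amplification as the best law with an exact model. Its transient bound does not depend on the graph. To our knowledge, this is the first such guarantee for distributed ILC with uncertain agents and no communication. We also prove that identical deterministic linear laws cannot provide it.

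The law combines two known ideas. Random perturbations separate an agent's own response from those of its neighbors, as in simultaneous perturbation methods [13] and multivariable ILC [14]. Random termination removes the bias of a truncated iteration [15], [16]. We combine them so that the expected change of an agent's output is exactly a real multiple of its error, even if the agent is nonlinear.

Section II defines the depth of a graph, and Section III states the problem. Section IV presents the law and proves its optimality. Section V gives the lower bound for deterministic laws. Section VI treats time-invariant agents by time reversal, and Section VII concludes.

## II. PRELIMINARIES ON GRAPH THEORY

The agents are the nodes $1,\dots,N$ of a fixed directed graph, and node $0$ is a virtual leader. Agent $i$ gives weight $w_{ij}\ge0$ to node $j$, with $w_{ii}=0$ and $\sum_{j=0}^Nw_{ij}=1$. Let $W=(w_{ij})_{i,j\ge1}$, and let $\mathbf 1$ be the vector of ones. Inequalities between vectors or matrices indexed by agents are entrywise.

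We assume that the graph contains a spanning tree rooted at the leader, which is necessary for learning [6]. Then $(I-W)^{-1}=\sum_{m\ge0}W^m$.

**Definition 1.** The *depth* of the graph is $\tau=\max_i\big((I-W)^{-1}\mathbf 1\big)_i$.

This is the largest expected number of steps needed to reach the leader by following the weights at random. In an acyclic graph, it is at most the length of the longest path. The *platoon*, defined by $w_{i,i-1}=1$, has depth $N$.

We use two auxiliary objects. The matrix $D=\sum_{m\ge0}2^{-m}W^m$ commutes with $W$ and satisfies
$$D\ge I,\qquad DW\le2D,\qquad D\mathbf 1\le2\cdot\mathbf 1.\tag{1}$$
The vector $h=(I-W)^{-1}\mathbf 1+\tau\mathbf 1$ satisfies
$$\tau\mathbf 1\le h\le2\tau\mathbf 1,\qquad (I-W)h\ge\mathbf 1\ge h/(2\tau).\tag{2}$$

## III. PROBLEM FORMULATION

### A. Agent Dynamics

All samples of a signal in one trial are stacked into a vector in $\mathbb R^T$. We write $|\cdot|$ for the Euclidean norm and the spectral norm. For team signals we use $\|x\|=\max_i|x_i|$ and the induced operator norm.

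In trial $k=0,1,\dots$, agent $i$ applies the input $u_i^0+Lv_{i,k}$, where $L$ is a learning matrix designed for a single agent. We regard $v_{i,k}$ as the input and write the output as $y_{i,k}=F_i(v_{i,k})$. The maps $F_i$ are unknown. We assume that, for a known $\delta\in(0,1)$,
$$|F_i(v+p)-F_i(v)-p|\le\delta|p|\qquad\text{for all }v,p.\tag{3}$$
This says that the single-agent update $v\mapsto v+y_{des}-F_i(v)$ is a contraction. For a linear plant with lifted matrix $P_i$, it is the usual monotonic convergence condition $|I-P_iL|\le\delta$ [2]. It is stronger than asymptotic stability of a single agent, but it allows nonlinear, time-varying and multivariable dynamics.

We put $\mu=1-\delta$. The positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\delta$.

### B. Reference Trajectory

The tracking error is $x_{i,k}=y_{des}-y_{i,k}$. Its value before learning, $r_i=y_{des}-F_i(0)$, is arbitrary and includes all repetitive disturbances. Formation offsets can be absorbed in $F_i$.

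### C. Error Signals

As in [6], up to normalization, agent $i$ has the error signal
$$e_{i,k}=\sum_{j=1}^Nw_{ij}(y_{j,k}-y_{i,k})+w_{i0}(y_{des}-y_{i,k}).$$
Thus $e_k=(I-W)x_k$, where $W$ acts on the agent index. The agent measures $\hat e_{i,k}=e_{i,k}+n_{i,k}$ with $|n_{i,k}|\le\bar n$. The noise in a trial may be any function of the coins tossed so far, including those that determine the inputs of that trial.

A *distributed law* chooses $v_{i,k}$ from the past measurements of agent $i$ and from random coins.

## IV. DISTRIBUTED LEARNING WITH COIN FLIPS

Fix the gains
$$\kappa=\frac{\mu}{32},\qquad\beta=\frac{\mu}{128},\qquad\theta=\frac{\mu^2}{512},\qquad\gamma=\frac{\theta\kappa}{\beta}=\frac{\mu^2}{128}.$$
Each agent stores a baseline input $v_i$, initially zero. Learning proceeds in rounds $R=0,1,\dots$, each of the following form.

1. Run a trial with $v_i$. Store the measurement as $\hat e_i^{\,0}$ and set $p_i=\kappa\hat e_i^{\,0}$.
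2. Toss a coin common to all agents. With probability $\theta$, replace $v_i$ by $v_i+p_i$ and end the round.
3. Otherwise, toss a private fair coin $b_i\in\{0,1\}$, run a trial with $v_i+b_ip_i$, and measure $\hat e_i$. Update
$$p_i\leftarrow\frac{p_i-\beta(4b_i-2)(\hat e_i^{\,0}-\hat e_i)}{1-\theta}\tag{4}$$
and return to step 2.

All coins are independent. The common coins only determine the lengths of the rounds, so they can be drawn before deployment. A round has $1/\theta$ trials on average.

Let $\mathcal E_{i,R}$ be the expected sum of $|x_{i,k}|^2$ over all trials of round $R$, and let $\Lambda=(1-\gamma)I+\gamma W$.

**Theorem 1.** *For all agents satisfying (3) and every graph of depth $\tau$,*
$$\mathcal E_{i,R}\le Ce^{-\gamma R/(4\tau)}\|r\|^2+C\tau^2\bar n^2\tag{5}$$
*for all $i$ and $R$. If $\bar n=0$, then also*
$$\mathcal E_{i,R}\le C\sum_j(\Lambda^RD)_{ij}\,|r_j|^2.\tag{6}$$

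The constants do not depend on $N$, $T$ or the graph. With an exact model, the first-order law of gain $\gamma$ propagates errors by the matrix $\Lambda$. By (6), the same matrix controls the mean-square errors of the uncertain nonlinear team.

*Proof.* We first study one round, conditionally on its past. Let $x$ and $e=(I-W)x$ be the errors at the baseline. Put $a_i=|x_i|^2$, $q_i=|e_i|^2$ and $f_i(p)=F_i(v_i+p)-F_i(v_i)$. By (3),
$$\langle f_i(p),p\rangle\ge\mu|p|^2,\qquad|f_i(p)|\le2|p|.\tag{7}$$
Let $\ell$ be the number of executions of step 3, so that $\Pr(\ell\ge m)=(1-\theta)^m$. Let $p_{i,m}$ be the value of $p_i$ after $m$ executions if $m\le\ell$, and zero otherwise. The round changes $x_i$ into $x_i^+=x_i-f_i(p_{i,\ell})$.

*Size of the step.* Abbreviate $f_j=f_j(p_{j,m})$. The quantity used in (4) is
$$(4b_i-2)(\hat e_i^{\,0}-\hat e_i)=\hat f_i+\omega_i,\qquad \hat f_i=(4b_i-2)\Big(b_if_i-\sum_jw_{ij}b_jf_j\Big),$$
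where $|\omega_i|\le4\bar n$. Since the private coins are independent and $w_{ii}=0$, the mean of $\hat f_i$ over these coins is $f_i$. Convexity and (7) give
$$|\hat f_i|^2\le32\Big(|p_{i,m}|^2+\sum_jw_{ij}|p_{j,m}|^2\Big).$$
As $2\beta\mu=8\theta$ and $32\beta^2=\theta$, the mean of $|p_{i,m}-\beta\hat f_i|^2$ over these coins is at most
$$(1-7\theta)|p_{i,m}|^2+\theta\sum_jw_{ij}|p_{j,m}|^2.$$

Let $Z_m$ be the vector with entries $\mathbb E|p_{i,m}|^2$. The round continues with probability $1-\theta$. We use $|y+y'|^2\le(1+\theta)|y|^2+(1+1/\theta)|y'|^2$ to separate $\omega_i$, together with $(1+\theta)/(1-\theta)\le1+3\theta$. This yields
$$Z_{m+1}\le(1+3\theta)\big((1-7\theta)I+\theta W\big)Z_m+C\bar n^2(1-\theta)^m\mathbf 1.$$
Multiplying by $D$ and using (1), we get
$$DZ_{m+1}\le(1-2\theta)DZ_m+C\bar n^2(1-\theta)^m\mathbf 1.$$
Hence $Z_m$ tends to zero geometrically. Since $Z_0\le2\kappa^2(q+\bar n^2\mathbf 1)$,
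$$\sum_{m\ge0}DZ_m\le\frac{\kappa^2}{\theta}Dq+C\bar n^2\mathbf 1.\tag{8}$$
Let $s_i=\mathbb E|f_i(p_{i,\ell})|^2$. Each stopping coin is independent of the current $p_i$, so $s\le4\theta\sum_mZ_m$. Because $4\kappa^2=\gamma/2$,
$$Ds\le\frac\gamma2Dq+C\bar n^2\mathbf 1.\tag{9}$$

*Mean of the step.* The denominator in (4) cancels the probability of continuing. Therefore
$$\big|\mathbb Ep_{i,m+1}-\mathbb Ep_{i,m}+\beta\,\mathbb Ef_i(p_{i,m})\big|\le4\beta\bar n(1-\theta)^m.$$
We sum the vectors on the left over $m$. All series converge absolutely, by the decay of $Z_m$. Since $f_i(0)=0$, we have $\mathbb Ef_i(p_{i,\ell})=\theta\sum_m\mathbb Ef_i(p_{i,m})$. With $p_{i,0}=\kappa\hat e_i^{\,0}$, it follows that
$$\big|\mathbb Ef_i(p_{i,\ell})-\gamma e_i\big|\le5\bar n.\tag{10}$$
Without noise, the mean output change is thus exactly $\gamma e_i$.

*Effect of one round.* Since $x_i-e_i=(Wx)_i$, convexity gives
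$$2\langle x_i,e_i\rangle=a_i+q_i-|(Wx)_i|^2\ge a_i+q_i-(Wa)_i.$$
Let $a_i^+=\mathbb E|x_i^+|^2$. Expanding the square and using (10), we obtain
$$a_i^+\le(\Lambda a)_i-\gamma q_i+s_i+10\bar n|x_i|.\tag{11}$$
The last term is at most $\gamma a_i/(4\tau)+C\tau\bar n^2$. The term $s_i$ may exceed $\gamma q_i$, because it contains interference from other agents. After multiplication by $D$, however, it is absorbed by (9):
$$Da^+\le\Big(\Lambda+\frac{\gamma}{4\tau}I\Big)Da+C\tau\bar n^2\mathbf 1.\tag{12}$$
If $\bar n=0$, the same step gives $Da^+\le\Lambda Da$.

*All rounds.* Let $a^{(R)}$ be the expectation of $a$ in round $R$. By (2), the nonnegative matrix in (12) maps $h$ to a vector bounded by $(1-\gamma/(4\tau))h$. Also $\mathbf 1\le h/\tau\le2\cdot\mathbf 1$. Iterating (12) therefore gives
$$Da^{(R)}\le\big(4e^{-\gamma R/(4\tau)}\|r\|^2+C\tau^2\bar n^2\big)\mathbf 1.\tag{13}$$
Without noise, we also have $Da^{(R)}\le\Lambda^RDa^{(0)}$.

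Finally, the squared errors of agent $i$ in one round sum to at most $2(\ell+1)a_i+8\sum_m|p_{i,m}|^2$. From $q\le2(I+W)a$ and (1), we get $Dq\le6Da$. Thus (8) implies $\mathcal E_{i,R}\le C(Da^{(R)})_i+C\bar n^2$, which proves (5) and (6). ∎

Neither term in (5) can be improved in order.

**Theorem 2.** *(i) Let $\tau\ge2$ and $0<\varepsilon\le1/2$. Consider the least $K$ for which some distributed law achieves $\max_i\mathbb E|x_{i,K}|^2\le\varepsilon^2\|r\|^2$ for all noise-free teams that satisfy (3) and have depth at most $\tau$. Then*
$$K=\Theta\big(\tau\log(1/\varepsilon)\big).$$

*(ii) For every graph of depth $\tau$, every distributed law and every $k$, there are agents with $\|r\|=\tau\bar n$ and a noise sequence for which $\max_i\mathbb E|x_{i,k}|^2\ge\tau^2\bar n^2$.*

*Both lower bounds hold for exactly modeled agents, $F_i(v)=v+F_i(0)$.*

*Proof.* For the upper bound, let $R=\lfloor\theta K/2\rfloor$. In trial $K$, apply the baseline of round $R$ if that round has been reached, and zero otherwise. The number of rounds completed in $K$ trials is binomial with parameters $K$ and $\theta$. By the Chernoff bound, the second case has probability at most $e^{-\theta K/8}$. By (13), the mean-square error is at most $Ce^{-cK/\tau}\|r\|^2$.

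For the lower bound, fix a unit vector $\xi$ and put $\rho=1-1/\tau$. Take $K+1$ agents with $w_{10}=1$ and, for $i\ge2$, $w_{i,i-1}=\rho$ and $w_{i0}=1-\rho$. The depth is at most $\tau$. Let $r_i=\pm\rho^{i-1}\xi$, with one common sign. For $i\ge2$, we have $e_{i,k}=\rho v_{i-1,k}-v_{i,k}$. By induction, $v_{i,k}$ does not depend on the sign when $k<i$. For one of the signs, therefore, $\mathbb E|x_{K+1,K}|^2\ge\rho^{2K}$. This forces $K\ge(\tau-1)\log(1/\varepsilon)$.

For (ii), take $r_i=\pm\bar n\big((I-W)^{-1}\mathbf 1\big)_i\,\xi$ and $n_{i,k}=\mp\bar n\xi$. No measurement depends on the sign, so the same argument applies. ∎

The common coins can be removed. Give round $R$ one baseline trial and exactly $m_R=\lceil2\theta^{-1}\log(R+2)\rceil$ further trials. Before each further trial, every agent that has not yet stopped tosses its own stopping coin. An agent that stops stores $p_i$ and applies its old baseline until the round ends. It then adds the stored vector to its baseline. An agent that never stops adds nothing.

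**Theorem 3.** *Under the assumptions of Theorem 1, this law with private coins satisfies, for all $i$ and $k$,*
$$\mathbb E|x_{i,k}|^2\le C\exp\Big(-\frac{ck}{\tau\log(k+2)}\Big)\|r\|^2+C\tau^2\bar n^2.$$

*Proof.* Imagine the round continued without noise until each agent $i$ has stopped, at a stage $\ell_i$. The proofs of (8)–(10) remain valid with $\ell_i$ in place of $\ell$, taking $b_j=0$ for a neighbor that has stopped.

The actual step is discarded on an event of probability $(1-\theta)^{m_R}\le(R+2)^{-2}$. This does not increase its second moment. By the Cauchy–Schwarz inequality, it changes its mean by at most $\sqrt{s_i}/(R+2)$. The right side of (11) therefore grows by at most $s_i+(R+2)^{-2}a_i$.

Inequality (9) absorbs $2s$ as well as $s$. The other new term multiplies the contraction factor of round $R$ by at most $1+2(R+2)^{-2}$, and these factors have a finite product. So (13) holds with larger constants. By (8), the same bound holds in every trial of round $R$. Finally, trial $k$ lies in a round with $R+1\ge ck/\log(k+2)$. ∎

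## V. LIMITS OF DETERMINISTIC LEARNING

We now consider identical deterministic linear laws,
$$v_{i,k}=\sum_{j<k}L_{k,j}\,\hat e_{i,j},\qquad |L_{k,j}|\le\Gamma.\tag{14}$$
The real matrices $L_{k,j}$ may be noncausal and may be designed for the given graph and horizon.

Let $S$ be the one-sample delay on $\mathbb R^T$. We call (14) a *filter law* if also $\operatorname{rank}(SL_{k,j}-L_{k,j}S)\le\Gamma$. This rank is at most two for a Toeplitz matrix. It is subadditive under sums and products and unchanged under inversion. Filter laws thus include the update rule of [6] with a stable learning function, and higher-order laws with stable causal or noncausal filters.

Take a platoon of $N$ identical single-output agents with $F_i(v)=(I+\Delta)v+F_i(0)$ and $|\Delta|\le\delta$. The model error $\Delta$ is causal if it is lower triangular, and time-invariant if it is also Toeplitz. We require
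$$\|x_K\|\le\tfrac12\|r\|\ \text{ if }\bar n=0,\qquad\max_{k\le K}\|x_k\|\le M\bar n\ \text{ if }r=0.\tag{15}$$

**Theorem 4.** *Let $\nu=\pi/(2\arccos\delta)>1$ and $M\ge N\ge2$, and let $T$ be sufficiently large in terms of $\delta,N,M,K,\Gamma$. If a law (14) satisfies (15) for every causal $\Delta$ with $|\Delta|\le\delta$, then*
$$K\ge cN\Big(\frac{N}{\log M}\Big)^{\nu-1}.\tag{16}$$
*For a filter law, it suffices that (15) holds for the time-invariant $\Delta$.*

So $K=O(N)$ forces a noise gain exponential in $N$. A polynomial noise gain forces about $N^\nu$ trials, up to logarithms, which is $N^{3/2}$ for $\delta=1/2$. The law of Section IV has $K=O(N)$ and root-mean-square noise gain $O(N)$.

The proof needs two lemmas. The first shows that a real causal plant can imitate a complex gain, although all its eigenvalues are real. Its interpolation step is an approximate form of interpolation in nest algebras [17]. We write $|\cdot|_F$ for the Frobenius norm.

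**Lemma 1.** *Fix $g\in\mathbb C$ with $|g-1|\le\delta$, an integer $m$, and $\Gamma',\eta>0$. For all large $T$ and all complex $T\times T$ matrices $B_1,\dots,B_m$ of norm at most $\Gamma'$, there are a unit vector $\xi\in\mathbb C^T$ and a real causal $\Delta$ with $|\Delta|\le\delta$ such that*
$$|(I+\Delta-gI)B_l\xi|\le2\eta\ \text{ for all }l,\qquad|B_1\xi|^2\ge|B_1|_F^2/T-\eta.$$
*If $\operatorname{rank}(SB_l-B_lS)\le\Gamma'$ for all $l$, then $\Delta$ can be chosen time-invariant.*

*Proof.* Write $g-1=|g-1|e^{\mathrm i\phi}$. We take $\Delta=|g-1|U$, where $U$ is a real causal contraction with $|(U-e^{\mathrm i\phi}I)B_l\xi|\le2\eta$.

*General case.* Draw $\xi$ uniformly from the complex unit sphere. Let $V=[B_1\xi,\dots,B_m\xi]$, and let $\Pi_t$ project onto the first $t$ samples. The entries of $V^{\mathsf T}\Pi_tV$, formed without conjugation, have mean zero because $\mathrm i\xi$ has the same distribution as $\xi$. The mean of $|B_1\xi|^2$ is $|B_1|_F^2/T$.

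By Lévy's inequality [18, Sec. 5.1], a real 1-Lipschitz function on this sphere deviates from its mean by more than $u$ with probability at most $2e^{-c_0Tu^2}$, where $c_0$ is absolute. Our $Tm^2+1$ functions are $2\Gamma'^2$-Lipschitz. For large $T$, a union bound thus gives a $\xi$ that satisfies the claim on $B_1$ and $|V^{\mathsf T}\Pi_tV|\le\eta^2$ for all $t$.

Put $X=[\operatorname{Re}V,\operatorname{Im}V]$, and define $Y$ in the same way from $e^{\mathrm i\phi}V$. The identity $2|\operatorname{Re}y|^2=|y|^2+\operatorname{Re}(y^{\mathsf T}y)$ shows that
$$Q_t=\eta^2I+X^{\mathsf T}\Pi_tX-Y^{\mathsf T}\Pi_tY$$
is positive semidefinite. The rows $X_t,Y_t$ satisfy $Q_{t-1}+X_t^{\mathsf T}X_t=Q_t+Y_t^{\mathsf T}Y_t$. Hence there are orthogonal matrices $O_t$ with
$$O_t\begin{bmatrix}Q_{t-1}^{1/2}\\X_t\end{bmatrix}=\begin{bmatrix}Q_t^{1/2}\\Y_t\end{bmatrix}.$$
Read $O_t$ as the map from state and input to next state and output of a system. This system conserves energy, so its zero-state response $U$ is a causal contraction. For $a\in\mathbb R^{2m}$, the initial state $\eta a$ and the input $Xa$ produce the output $Ya$. Thus $Ya-UXa$ is the free response to $\eta a$ and has norm at most $\eta|a|$. Taking coordinate vectors for $a$ proves the claim.

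*Time-invariant case.* The vectors $\xi_\zeta=T^{-1/2}(\zeta^{-t})_{t=1}^T$ with $\zeta^T=1$ form an orthonormal basis, and $|(S-\zeta I)\xi_\zeta|=T^{-1/2}$. Since $|SB_l-B_lS|_F^2\le4\Gamma'^3$, all but $4m\Gamma'^3\sqrt T$ of them satisfy
$$|(S-\zeta I)B_l\xi_\zeta|\le T^{-1/4}+\Gamma'T^{-1/2}\quad\text{for all }l.\tag{17}$$
Discard the exceptions, and all $\zeta$ in small fixed neighborhoods of $\pm1$. For large $T$, the discarded fraction can be kept below $\min\{1/2,\eta/\Gamma'^2\}$. By averaging, some remaining $\xi=\xi_\zeta$ satisfies the claim on $B_1$.

If $e^{\mathrm i\phi}=\pm1$, take $U=\pm I$. Otherwise, note that $(\zeta-a)/(1-a\zeta)$ traverses an open half of the unit circle as $a$ runs through $(-1,1)$. Choose $a$ and a sign with $\pm(\zeta-a)/(1-a\zeta)=e^{\mathrm i\phi}$. By compactness, $a$ stays away from $\pm1$ uniformly in $T$. The Toeplitz matrix $U=\pm(S-aI)(I-aS)^{-1}$ is a contraction, because
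$$|(I-aS)y|^2-|(S-aI)y|^2=(1-a^2)(|y|^2-|Sy|^2)\ge0.$$
Moreover,
$$U-e^{\mathrm i\phi}I=\pm\frac{1-a^2}{1-a\zeta}(I-aS)^{-1}(S-\zeta I),$$
so (17) completes the proof. ∎

The second lemma is a Bernstein–Walsh estimate. Such estimates are standard for matrix iterations [19]; see [20] for the effect of corners on polynomial decay. Let
$$\Omega_\sigma=\{g(1-z):|g-1|\le\delta,\ |z|\le1-\sigma\}.$$

**Lemma 2.** *There is $\sigma_0\in(0,1)$, depending only on $\delta$, such that for $0<\sigma\le\sigma_0$ every polynomial $p$ of degree at most $K$ satisfies*
$$|p(\lambda)|\le e^{CK\sigma^\nu}\max_{\Omega_\sigma}|p|\qquad\text{for }|\lambda-1|\le1+\sigma.$$

*Proof.* Put $\rho=1-\sigma$. If $|\lambda|\ge6\sigma/\delta$, the choice $g=1+\delta\lambda/|\lambda|$ gives
$$|g-\lambda|^2-\rho^2|g|^2\le3\sigma-2\delta|\lambda|+8\sigma<0,$$
so $\lambda\in\Omega_\sigma$. It remains to treat $\lambda\notin\Omega_\sigma$ with $|\lambda|<6\sigma/\delta$.

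The points $g_\pm=1-\delta^2\pm\mathrm i\delta\sqrt{1-\delta^2}$ satisfy $|g_\pm-1|=\delta$. So $\Omega_\sigma$ contains the two discs with centers $g_\pm$ and radius $\rho\sqrt{1-\delta^2}$. For $\rho>\delta$, their boundaries meet at the roots $a<b$ of
$$\lambda^2-2(1-\delta^2)\lambda+(1-\rho^2)(1-\delta^2)=0.$$
Here $b\ge1-\delta^2$ and $0<a\le2\sigma$.

The map $w=(a-\lambda)/(b-\lambda)$ takes the exterior of the two discs onto the sector $|\arg w|<\arccos(\delta/\rho)$, with $\infty\mapsto1$. Let $\nu'=\pi/(2\arccos(\delta/\rho))\ge\nu$. Then $\psi=(1-w^{\nu'})/(1+w^{\nu'})$ maps this exterior onto the unit disc and vanishes at infinity. The maximum principle for $p\psi^K$ gives $|p(\lambda)|\le|\psi(\lambda)|^{-K}\max_{\Omega_\sigma}|p|$. For small $\sigma_0$, we have $|w|\le C\sigma\le1/2$, and therefore $|\psi|^{-1}\le e^{3|w|^\nu}$. ∎

*Proof of Theorem 4.* It suffices to prove (16) when such laws exist along a sequence $T\to\infty$, with all other parameters fixed.

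*Longer platoons.* Fix an admissible $\Delta$ and let $G=I+\Delta$. Let $\mathcal L=(L_{k,j})$ act on sequences indexed by $k=0,\dots,K$, with the maximum norm over $k$. Put $\mathcal T=(I+G\mathcal L)^{-1}G\mathcal L$. If $r=0$ and only agent 1 has noise, then $x_i=-\mathcal T^in_1$. So (15) gives $\|\mathcal T^i\|\le M$ for $i\le N$, and hence $\|\mathcal T^i\|\le M^{\lceil i/N\rceil}$ for all $i$.

Now run the same law without noise on a platoon of any length, with $r_i=\xi$ for all $i$. Then $x_i=(I-\mathcal T^i)(\xi,\dots,\xi)$, so
$$|x_{i,K}|\le M^{2+i/N}|\xi|.\tag{18}$$
This bounds the spectral norm of a real matrix, so it also holds for complex $\xi$.

*Complex gains.* Define matrix polynomials by $\Phi_k(\lambda)=I-\lambda\sum_{j<k}L_{k,j}\Phi_j(\lambda)$. Their coefficients are bounded independently of $T$. Along a subsequence, $\operatorname{tr}\Phi_K/T$ converges to a polynomial $p$ of degree at most $K$ with $p(0)=1$. Let $A_i(g)$ be the sum of the coefficients of $z^0,\dots,z^{i-1}$ in $p(g(1-z))$.

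Fix $i$ and $g$ with $|g-1|\le\delta$, and consider a virtual platoon of $i$ agents with $G=gI$. Since $W$ shifts the agent index, its final error at agent $i$ is $B_1\xi$, where $B_1$ is the corresponding sum of coefficients of $\Phi_K(g(1-z))$. Its finitely many inputs have the form $B_2\xi,\dots,B_m\xi$. All $B_l$ are fixed polynomials in the $L_{k,j}$. Their norms, and for filter laws their commutator ranks, are therefore bounded independently of $T$.

Choose $\xi$ and $\Delta$ by Lemma 1. The difference between the real and virtual trajectories obeys the real recursion, driven by the terms $(G-gI)B_l\xi$. It is at most $\eta$ times a constant independent of $T$. Use (18) and $|\operatorname{tr}B_1|/T\le|B_1|_F/\sqrt T$, and let $T\to\infty$ and then $\eta\to0$. This gives the first inequality in
$$|A_i(g)|\le M^{2+i/N},\qquad|A_N(1)|\le\tfrac12.\tag{19}$$
The second follows from (15) with $\Delta=0$. It implies $K\ge N$, since otherwise $A_N(1)=p(0)=1$.

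*Degree bound.* Put $\sigma=18(\log M)/N$. If $\sigma>\sigma_0$, then (16) follows from $K\ge N$. Otherwise, use
$$p(g(1-z))=(1-z)\sum_{i\ge1}A_i(g)z^{i-1}.$$
With (19) and $M\ge N\ge2$, this gives
$$\max_{\Omega_\sigma}|p|\le2M^3\sum_{j\ge0}M^{-j/N}\le2M^3\Big(1+\frac N{\log M}\Big)\le M^6.$$
By Lemma 2 and Cauchy's estimate on $|z|=1+\sigma$, the coefficient of $z^j$ in $p(1-z)$ has modulus at most $M^6e^{CK\sigma^\nu}(1+\sigma)^{-j}$. These coefficients sum to $p(0)=1$. Since $(1+\sigma)^{-N}\le M^{-9}$ and $(1+\sigma)/\sigma\le M$, summing over $j\ge N$ yields
$$\tfrac12\le|1-A_N(1)|\le M^{-2}e^{CK\sigma^\nu}.$$
Hence $CK\sigma^\nu\ge\log M$, which is (16). ∎

## VI. COMBINATION WITH TIME REVERSAL

Theorem 4 leaves open the case of time-invariant agents under laws that are not filter laws. In this case, the optimal number of trials can be reached deterministically.

Let $F_i(v)=G_iv+F_i(0)$, where the $G_i$ are Toeplitz and $|G_i-I|\le\delta$. Let $J$ reverse the order of the samples, and put $\Pi^\pm=(I\pm J)/2$. The identity $JG_iJ=G_i^{\mathsf T}$ is used in single-agent ILC to measure adjoint responses [21]. Here we use it to remove the phase error.

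Each round has two blocks of $m$ trials, one for each sign. In each block, agent $i$ applies $v_i+p^\pm_{i,k}$ for $k=0,\dots,m-1$, where
$$p^\pm_{i,0}=0,\qquad p^\pm_{i,k+1}=\frac{k+1}{k+4}\Big(p^\pm_{i,k}+\tfrac12\Pi^\pm\hat e_{i,k}\Big).\tag{20}$$
After both blocks, it adds $(1-\delta^2)(p^+_{i,m}+p^-_{i,m})$ to its baseline $v_i$, which is initially zero.

**Theorem 5.** *There is $C_0$, depending only on $\delta$, such that for $m=\lceil C_0\tau\rceil$, all such time-invariant agents and every graph of depth at most $\tau$, every trial $k$ satisfies*
$$\|x_k\|\le Ce^{-ck/\tau}\|r\|+C\tau^3\bar n.$$

The proof uses Cesàro means to turn a resolvent bound into a transient bound, as in [22], and preconditioning by the symmetric part, as in [23].

*Proof.* The symmetric matrix $\Sigma_i=(G_i+JG_iJ)/2$ has spectrum in $[\mu,2]$. If $Jp=\pm p$, then $\Pi^\pm G_ip=\Sigma_ip$. Within one block, $z_k=\Pi^\pm x_k$ therefore equals $z_0-\Sigma p_k^\pm$, where $\Sigma=\operatorname{diag}(\Sigma_i)$. For the analysis, continue the block for all $k\ge0$.

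Put $\varphi_k=\binom{k+3}3$, $\chi(s)=s/(2(1-s))$ and $A=\Sigma(I-W)$. Without noise, (20) gives
$$\sum_k\varphi_kz_ks^k=(1-s)^{-4}H(s)z_0,\qquad H=(I+\chi A)^{-1}.$$
Let $|s|<1$. If $2a$ is an eigenvalue of $\Sigma_i$, then $1+2a\chi=(1-(1-a)s)/(1-s)$ and $|1-(1-a)s|\ge a\ge\mu/2$. It follows that
$$|(I+\chi\Sigma_i)^{-1}|\le2|1-s|/\mu,\qquad|(I+\chi\Sigma_i)^{-1}\chi\Sigma_i|\le|s|.$$
A Neumann series gives $\|H\|\le C|1-s|/(1-|s|)$. We also have $H=\chi^{-1}A^{-1}(I-H)$ and $\|A^{-1}\|\le\tau/\mu$. Hence $\|H\|\le C\tau|1-s|^2/(1-|s|)$ for $|s|\ge1/2$.

For $k\ge1$, apply Cauchy's formula on $|s|=k/(k+1)$. On this circle, the mean of $|1-s|^{-2}$ is at most $k+1$, and that of $|1-s|^{-3}$ is at most $(k+1)^2$. Dividing by $\varphi_k\ge(k+1)^3/6$ gives the first term in
$$\|z_k\|\le C\min\Big\{1,\frac\tau{k+1}\Big\}\|z_0\|+C\tau(k+1)^2\bar n.\tag{21}$$
For the second term, put $d_k=(I-W)^{-1}\Pi^\pm n_k$, so that $\|d_k\|\le\tau\bar n$. The noise adds $\varphi_k^{-1}\sum_{j\le k}H_{k-j}\varphi_jd_j-d_k$ to $z_k$. Here the Taylor coefficients of $H$ satisfy $\|H_j\|\le C(j+1)$ by Cauchy's estimate.

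Let $x$ be the baseline error. Since $p_k^\pm=\Sigma^{-1}(z_0-z_k)$, (21) bounds all errors in the round by $C\|x\|+C\tau m^2\bar n$. It also shows that the next baseline error is
$$x_i^+=\big(I-(1-\delta^2)G_i\Sigma_i^{-1}\big)x_i+O\Big(\frac\tau m\|x\|+\tau m^2\bar n\Big).\tag{22}$$

The numerical range of $G_i$ lies in the disc $|g-1|\le\delta$, where $|\operatorname{Im}g|\le\delta(1-\delta^2)^{-1/2}\operatorname{Re}g$. So the skew-symmetric matrix $Y_i=\Sigma_i^{-1/2}(G_i-\Sigma_i)\Sigma_i^{-1/2}$ has norm at most $\delta(1-\delta^2)^{-1/2}$. In the coordinates $\Sigma_i^{-1/2}x_i$, the matrix in (22) becomes $\delta^2I-(1-\delta^2)Y_i$. Its squared norm is at most $\delta^4+(1-\delta^2)\delta^2=\delta^2$.

For large $C_0$, each round therefore contracts $\max_i|\Sigma_i^{-1/2}x_i|$ by $(1+\delta)/2$, up to an additive $C\tau^3\bar n$. This norm is equivalent to $\|\cdot\|$ with constants depending only on $\delta$. A round has $2m$ trials, and the claim follows. ∎

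## VII. CONCLUSIONS

If every agent's own learning iteration is a contraction, a team on a fixed directed graph can learn in $O(\tau\log(1/\varepsilon))$ trials, with bounded mean-square transients and noise gain $O(\tau)$. These are the best worst-case orders even for exactly modeled agents. The law needs random coins, but no communication and no knowledge of the graph. On long trials, identical deterministic linear laws cannot combine this speed with subexponential noise gain against all causal model errors. For time-invariant single-output agents and a known depth bound, time reversal makes this possible.

The results are theoretical. The gains were chosen to keep the proofs short and would need tuning for experiments. Switching graphs and consensus feedback acting within a trial are not covered.
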